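# Exact Cones and Duality Without Asymptotic Conditions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $K$ be a closed convex cone in a separated locally convex space $F$. A *program* over $K$ consists of a continuous linear map $A$, with closed image, from a separated locally convex space $E$ into $F$, together with $f_0\in E'$ and $y_0\in F$. It is *consistent* if neither of the two sets in

$$\operatorname{Min}\{f_0(x): y_0-Ax\in K\}=\operatorname{Sup}\{g(y_0): g\in K^0,\ {}^tAg=f_0\} \tag{1}$$

is empty. We call $K$ *exact* if (1) holds, the minimum being attained, for every consistent program over $K$.

From a closedness theorem of Dieudonné [4], Fan ([5], Theorem 5(b)) derived the following result:

*If $K$ is locally compact, then (1) holds for every consistent program such that*

$$Ax\in K \text{ and } f_0(x)\geq0 \text{ imply } Ax=0. \tag{2}$$

He also showed by three-dimensional examples that asymptotic conditions of this kind cannot in general be omitted. We ask for which cones they can.

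In finite dimension the exact cones are the finitely generated ones, by the characterizations of polyhedra due to Mirkil [15] and Klee [11]. The weaker property in which attainment is not required has been studied there in [14], [17], [19]. In infinite dimension there are closedness criteria for an individual map $A$, going back to Kretschmer [12]; see [9] for a recent treatment. The theorems known to us which hold for all $A$ concern cones that are finitely generated or are defined on a closed subspace by finitely many inequalities (see [1]). Such a cone, if it contains no line, is finite-dimensional.

Section 2 shows that the asymptotic conditions in Theorems 1, 5(a) and 7(b) of [5] are needed for every locally compact cone which is not finitely generated. It also characterizes the exact locally compact cones in Fréchet spaces. Section 3 shows that Theorem 5(b) behaves quite differently. In a Fréchet space, every cone with a compact base can be enlarged to an exact cone while its base grows by a factor arbitrarily close to $1$. Section 4 determines how large an exact cone can be in separable Hilbert space: a bounded set lies in the base of such a cone if and only if it can be approximated uniformly by countable weakly compact sets.

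The constructions borrow from the theory of polyhedral Banach spaces. Condition (4) below is a conic form of a condition of Gleit and McGuigan [8]. The device of multiplying a sequence of points by factors decreasing to $1$ is Fonf's [6], and was developed in [3], [7]; for $\ell_p$-balls, compare [2]. The descent through faces in Section 4 was suggested by Fonf's theorem that infinite-dimensional polyhedral spaces contain $c_0$.

Scalars are real, and $R^+=[0,\infty)$. For a cone $K$, the polar $K^0$ consists of the continuous linear forms which are non-positive on $K$. A form $g\in K^0$ which does not vanish identically on $K$ is a *supporting form*. A point of $K$ at which some supporting form vanishes is a *support point*. For a convex set $B$ in a space $X$, we write $K(B)=\{(tb,t): b\in B,\ t\geq0\}\subset X\times R$. The following known facts will be used; the spaces are separated and locally convex.

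(I) A finite-dimensional closed convex cone $K$ is finitely generated if $K+Rx$ is closed for every $x\in K$ [11], [18].

(II) A compact symmetric convex set is finite-dimensional if all its sections by finite-dimensional subspaces are polytopes. Indeed, it is the unit ball of a dual Banach space [16], and no infinite-dimensional dual Banach space is polyhedral [13].

(III) A non-zero, closed, locally compact convex cone without lines has a compact convex base lying in a closed hyperplane which misses $0$. Conversely, $R^+B$ is closed and locally compact if $B$ is compact, convex and $0\notin B$ [10].

(IV) If $P$ is a closed, locally compact convex cone and $T$ is a continuous linear map with $P\cap\ker T=\{0\}$, then $T(P)$ is closed ([5], Theorem 3 with $Q=\{0\}$).

## 2. Closedness Theorems

We begin with a consequence of (I) and (II).

**THEOREM 1.** *Let $K$ be a closed, locally compact convex cone in a separated locally convex space. If $K+Rx$ is closed for every $x\in K$, then $K$ is finitely generated.*

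*Proof.* For a closed subspace $Y$ and $x\in K\cap Y$, we have $(K\cap Y)+Rx=(K+Rx)\cap Y$. Thus $K\cap Y$ inherits the hypothesis. By (I), the finite-dimensional sections of $K$ are finitely generated, and it remains to show that $K$ is finite-dimensional.

The subspace $K\cap(-K)$ is locally compact, hence finite-dimensional. Intersecting $K$ with a closed complement of it, we may assume that $K$ contains no line. Suppose that a compact base $B$ of $K$ contains linearly independent points $b_1,b_2,\dots$. Put

$$x=\sum_{n\geq1}2^{-n}b_n\in B,\qquad D=(K-x)\cap(x-K).$$

The set $D$ is symmetric and convex. It is compact, being a closed subset of $[0,2]B-x$, and it contains every $2^{-n}b_n$. Its section by a finite-dimensional subspace containing $x$ is a bounded intersection of two polyhedra. This contradicts (II).

*Remark 1.* Let $K$ be closed, locally compact and not finitely generated. By Theorem 1 there are $x\in K$ and $z\in\overline{K+Rx}$ with $z\notin K+Rx$. Every $g\in K^0$ with $g(x)=0$ satisf, by continuity, $g(z)\leq0$. This gives the following examples.

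(a) For $As=sx$ and $y_0=z$, the test in Theorem 1 of [5] is passed, but $y_0-As\in K$ has no solution.

(b) For $A(s,t)=tz-sx$, $f_0(s,t)=t$ and $y_0=0$, the form $f_0$ is non-negative on the solutions, but $f_0\notin{}^tA(K^0)$. Thus Theorem 5(a) of [5] fails without (2).

(c) Take the same $A$ and $f_0$, with $y_0=z$, $P=(R^+)^2$ and $Q=K$. The two sides of the duality formula in Theorem 7(b) of [5] are then $1$ and $0$.

(d) For $At=tz$, $f_0(t)=t$ and $y_0=x$, the program is consistent and satisfies (2). Its value is $0$, and the supremum in (1) is not attained.

Exactness requires fewer sums to be closed than the hypothesis of Theorem 1 might suggest.

**THEOREM 2.** *A closed convex cone $K$ in a separated locally convex space is exact if and only if $K+L$ is closed for every closed subspace $L$ on which some supporting form vanishes. If $K$ is exact, then:*

(a) *Every continuous linear image of $K$ in a finite-dimensional space is finitely generated.*

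(b) *If $K$ is also locally compact, then $K\cap\ker g$ is finitely generated for every supporting form $g$.*

In particular, exactness is unaffected by passing to the weak topology.

*Proof.* Let a supporting form $g$ vanish on the closed subspace $L$. Let $z\in\overline{K+L}$, and choose $w\in K$ with $g(w)<g(z)$. Consider the program

$$E=L\times R,\qquad A(l,t)=l+t(z-w),\qquad f_0(l,t)=t,\qquad y_0=z. \tag{3}$$

The values of $f_0$ on its solutions form the interval

$$I=\{t:(1-t)z+tw\in K+L\},$$

which contains $1$. The form $g/g(z-w)$ is admissible on the right side of (1), so the program is consistent. Every admissible form vanishes on $L$ and is therefore non-positive at $z$. Hence the supremum is at most $0$. If $z\notin K+L$, then $I\subset(0,\infty)$ and (1) fails. This proves the necessity.

For the sufficiency, take a consistent program and $g\in K^0$ with ${}^tAg=f_0$. No number in the right-hand set of (1) exceeds a number in the left-hand set. If $g$ vanishes on $K$, then $f_0=g(y_0)$ on all solutions. If $g$ vanishes on $A(E)$, then $f_0=0$ and the zero form is admissible. In both cases (1) holds.

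Otherwise, choose $u\in A(E)$ with $g(u)=1$, and put $L=A(E)\cap\ker g$. The values of $f_0$ on the solutions are the numbers $\alpha$ with $y_0-\alpha u\in K+L$. They form a non-empty closed set bounded below by $g(y_0)$; let $\alpha_0$ be its least element. For $\alpha<\alpha_0$, separation gives $h\in(K+L)^0$ with

$$h(y_0-\alpha u)>0\geq h(y_0-\alpha_0u).$$

Then $h(u)>0$, and we may assume $h(u)=1$. Thus $h=g$ on $A(E)$, so $h$ is admissible, and $h(y_0)>\alpha$. This proves (1).

To prove (a), let $T$ be a continuous linear map into a finite-dimensional space. If $T(K)$ is not a subspace, some linear form $h$ is non-positive and not identically zero on it. Then $h\circ T$ is a supporting form vanishing on $\ker T$, so $K+\ker T$ is closed. Hence $T(K)$ is closed in every case. Following $T$ by the quotient map modulo $Ry$, we see that $T(K)+Ry$ is also closed for every $y$, and (I) applies.

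To prove (b), let $G=K\cap\ker g$. For $x\in G$, the set $G+Rx=(K+Rx)\cap\ker g$ is closed, and Theorem 1 applies.

For locally compact cones in Fréchet spaces, programs in two variables decide the matter.

**THEOREM 3.** *For a closed, locally compact convex cone $K$ in a Fréchet space, the following conditions are equivalent:*

(a) *$K$ is exact.*

(b) *Equality (1) holds for every consistent program with $E=R^2$.*

(c) *$K+Rx$ is closed for every support point $x$.*

(d) *Every continuous linear image of $K$ in a separated locally convex space is either closed or dense in its linear span.*

*Proof.* We first observe that a closed convex cone $C$ contained in a $\sigma$-compact subset of a Fréchet space is locally compact. By Baire's theorem, $C\cap(p+U)$ is relatively compact for some $p\in C$ and some symmetric convex neighborhood $U$ of $0$. Given $q\in C$, the map $u\mapsto p+\delta u$ sends $C\cap(q+U)$ into this set when $\delta>0$ is small. This proves the observation. Note also that $K$ is $\sigma$-compact.

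Clearly (a) implies (b). Program (3) with $L=Rx$ shows that (b) implies (c). Applying (d) to quotient maps, we obtain (a) from Theorem 2.

Assume (c), and let $T(K)$ fail to be dense in its span. Then $\overline{T(K)}$ has a supporting form $h$, and $g=h\circ T$ is a supporting form of $K$. As in the proof of Theorem 2(b), $K\cap\ker g$ is finite-dimensional, and so is its subset $K\cap\ker T$. Let $x$ be a relatively interior point of the latter. Then $x$ is a support point of $K$, and

$$W=(K\cap\ker T)+Rx$$

is a finite-dimensional subspace. The cone $C=K+Rx$ is closed and $\sigma$-compact, hence locally compact, and $C\cap\ker T=W$. Let $P$ be the intersection of $C$ with a closed complement of $W$. Then $P\cap\ker T=\{0\}$ and $T(P)=T(C)=T(K)$. By (IV), this image is closed, which proves (d).

The same observation yields duality gaps.

**THEOREM 4.** *Let $K$ be a closed, locally compact convex cone in a Fréchet space. Suppose that $\overline{K+Rx}$ is not locally compact for some support point $x$. Then there is a consistent program with $E=R^2$ for which the infimum of the left-hand set in (1) is strictly greater than the supremum.*

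*Proof.* Choose a supporting form $g$ with $g(x)=0$, and $w_0\in K$ with $g(w_0)<0$. The set $K+Rx-w_0$ is $\sigma$-compact, so it does not contain $\overline{K+Rx}$. Hence there is $z\in\overline{K+Rx}$ with $z+w_0\notin K+Rx$. In (3) take $L=Rx$ and $w=\mu w_0$, with $\mu>0$ so large that $g(w)<g(z)$. The interval $I$ contains $1$ but not $1/(1+\mu)$, while the supremum is at most $0$.

*Remark 2.* Let $X$ be an infinite-dimensional separable Banach space, and give its non-empty compact convex subsets $B$ the Hausdorff metric. Then Theorem 4 applies to $K(B)$ for all $B$ outside a set of the first category.

To see this, fix a non-zero $\varphi\in X'$. Given $\eta>0$ and $z$ with $\varphi(z)>0$, consider those $B$ such that

$$\operatorname{dist}\bigl(z,R^+(B-x)\bigr)<\eta\quad\text{for every minimizer $x$ of $\varphi$ on $B$}.$$

They form an open set, since minimizers on sets converging to $B$ cluster at minimizers on $B$. This set is dense: adjoin $x-\varepsilon z$ to $B$, where $x$ is a minimizer, and take the convex hull. On a countable intersection of such sets, $(x,1)$ is a support point and $\overline{K(B)+R(x,1)}$ contains $\{\varphi\geq0\}\times\{0\}$.

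## 3. Construction of Exact Cones

All our examples come from the following criterion.

**THEOREM 5.** *Let $S$ be a non-empty set in a separated locally convex space, whose closed convex hull is compact and does not contain $0$. Let $K$ be the cone generated by this hull. Suppose that for every supporting form $g$ there is $\gamma>0$ such that*

$$g(s)\leq-\gamma\quad\text{for all but finitely many } s\in S. \tag{4}$$

*Then $K$ is exact.*

*Proof.* Let a supporting form $g$ vanish on a closed subspace $L$. The set $S_0=S\cap\ker g$ is finite. Let $G$ be the convex cone it generates, and let $D$ be the closed convex hull of $S\setminus S_0$. After decreasing $\gamma$, we have $g\leq-\gamma$ on $D$. The convex hull of $S_0\cup D$ is compact, so $K=G+R^+D$.

The set $G+L$ is closed, because its image modulo $L$ is finitely generated. For each $c>0$, the points of $K+L$ at which $g>-c$ lie in

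$$(G+L)+[0,c/\gamma]D.$$

This is a subset of $K+L$, and it is closed, being the sum of a closed set and a compact set. Hence $K+L$ is closed, and Theorem 2 applies.

*Remark 3.* The simplest infinite-dimensional example is

$$K=\Bigl\{(z,t)\in\ell_2\times R:\ \sum_i i|z_i|\leq t\Bigr\},$$

with $S=\{(\pm e_i/i,1): i\geq1\}$. A supporting form is $(z,t)\mapsto\langle f,z\rangle-rt$ with $r>0$, and its values on $S$ tend to $-r$.

The next result plays the part of the finite-dimensional fact that a polytope can be placed between a compact set and a convex neighborhood of it. No interior points are required.

**THEOREM 6.** *Let $C$ be a separable closed convex cone in a Fréchet space $F$, and suppose that $C$ is not a subspace. Let $B$ be a non-empty compact subset of $C$ containing no support point of $C$. Then there is an exact, locally compact cone $K$ without lines such that $B\subset K\subset C$, and $K$ has the same closed linear span as $C$.*

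*Proof.* Let $c_1,c_2,\dots$ be dense in $C$, and let $U_1\supset U_2\supset\cdots$ be a base of symmetric convex neighborhoods of $0$. Put

$$\Phi_k=\Bigl\{g\in F':\ \sup_{U_k}g\leq1,\quad \max_{i\leq k}|g(c_i)|\geq\frac1k,\quad \max_Bg\geq0\Bigr\}.$$

On an equicontinuous set, pointwise convergence is uniform on $B$. Hence $\Phi_k$ is weak* compact. The union of the $\Phi_k$ consists of all $g$ which do not vanish identically on $C$ and satisfy $\max_Bg\geq0$.

Let $g\in\Phi_k$, and choose $b\in B$ with $g(b)\geq0$. There is $c\in C$ with $g(c)>0$, for otherwise $b$ would be a support point of $C$. After multiplication by a positive number, $c\in U_k$, and still $g(b+c)>0$. This inequality persists in a weak* neighborhood of $g$. By compactness, there is a finite set $S_k\subset B+(C\cap U_k)$ such that

$$\text{every } g\in\Phi_k \text{ is positive at some point of } S_k. \tag{5}$$

Let $S=B\cup S_1\cup S_2\cup\cdots$. Every neighborhood of $B$ contains all but finitely many points of $S$. Thus $S$ is compact, and so is its closed convex hull. Since $C$ is not a subspace, it has a supporting form $e$, and $e\leq\max_Be<0$ on $S$. By (III), the cone $K$ generated by the closed convex hull of $S$ is closed and locally compact. It contains no line, and $B\subset K\subset C$.

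If $g\in K^0$ does not vanish identically on $C$, then (5) gives $\max_Bg<0$. Consequently every form vanishing on $K$ vanishes on $C$, and every supporting form of $K$ satisfies (4). Theorem 5 completes the proof.

For a cone which is itself locally compact, we obtain the following approximation.

**THEOREM 7.** *Let $B$ be a non-empty compact convex set in a Fréchet space, lying in a closed hyperplane which misses $0$. There is a point $w\in B$ such that, for every $\lambda>1$, some exact, locally compact cone $K$ satisfies*

$$R^+B\subset K\subset R^+\bigl(w+\lambda(B-w)\bigr). \tag{6}$$

*Proof.* Take $w=\sum2^{-n}b_n$, where $(b_n)$ is dense in $B$. Let $C$ be the cone on the right of (6). It is separable and closed, and it contains $w$. For $b\in B$ we have

$$b=\lambda^{-1}\bigl(w+\lambda(b-w)\bigr)+(1-\lambda^{-1})w,$$

so $B\subset C$. If $g\in C^0$ and $g(b)=0$, the same identity gives $g(w)=0$. Then $g$ vanishes at every $b_n$, hence on $B$, and hence on $C$. So $B$ contains no support point of $C$, and Theorem 6 applies.

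## 4. Exact Cones in Hilbert Space

If $B$ is a non-empty, closed, bounded convex set in $\ell_2$, then $K(B)$ is locally compact in the weak topology, so Fan's theorems apply to it.

Up to isomorphism, every non-zero exact cone without lines in $\ell_2\times R$ is of this form. Indeed, separability gives a form $g$ which is negative on $K\setminus\{0\}$. For every continuous form $\varphi$, the cone $(g,\varphi)(K)$ is finitely generated, by Theorem 2(a). Hence $\varphi$ is bounded on the base $K\cap\{g=-1\}$, and this base is bounded.

We now determine which sets such a base can contain. A set $B\subset\ell_2$ is called *solid* if $b\in B$ and $|c_i|\leq|b_i|$ for all $i$ imply $c\in B$. The closed unit ball is denoted by $U$.

**THEOREM 8.** *For a non-empty bounded set $B\subset\ell_2$, the following conditions are equivalent:*

(a) *$B$ is contained in a closed, bounded convex set $B'$ such that $K(B')$ is exact.*

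(b) *For every $\eta>0$, there is a countable weakly compact set $\Gamma$ with $B\subset\Gamma+\eta U$.*

*If $B$ is closed, convex and solid, they are also equivalent to:*

(c) *For every $\lambda>1$, the set $B'$ in* (a) *can be chosen inside $\lambda B$.*

*Proof.* Since (c) implies (a), it is enough to establish statements (i) and (ii) below.

(i) *Condition* (a) *implies* (b). *If $B$ is closed, convex and solid, $\Gamma$ can be chosen inside $B$.*

Conditions (a) and (b) are invariant under translations and dilations. We may therefore assume that $0\in B'\subset U$ and $B'\neq\{0\}$; no translation is needed when $B$ is solid. For $\varphi\in\ell_2$, put

$$N(\varphi)=\max_{b\in B'}\langle\varphi,b\rangle.$$

Let $M(\varphi)$ be the set where this maximum is attained, and let $V(\varphi)$ be its linear span.

If $N(\varphi)>0$, then $(z,t)\mapsto\langle\varphi,z\rangle-tN(\varphi)$ is a supporting form of $K(B')$. Theorem 2(b), applied in the weak topology, gives

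$$1\leq\dim V(\varphi)<\infty. \tag{7}$$

For such $\varphi$, let $d$ be orthogonal to $V(\varphi)$. Let $t$ be the largest number in $[0,1]$ with $N(\varphi+td)\leq N(\varphi)$. Then

$$N(\varphi+td)=N(\varphi),\qquad M(\varphi+td)\supset M(\varphi), \tag{8}$$

$$V(\varphi+td)\neq V(\varphi)\quad\text{if } t<1. \tag{9}$$

Here (8) holds because $d$ vanishes on $M(\varphi)$. To verify (9), note that by Theorem 2(a) the image of $B'$ under $b\mapsto(\langle\varphi,b\rangle,\langle d,b\rangle)$ is a polygon. Hence there is a single $b\in B'$ with $N(\varphi+sd)=\langle\varphi+sd,b\rangle$ for all $s\geq t$ sufficiently near $t$. Then $b\in M(\varphi+td)$, and the maximality of $t$ gives $\langle d,b\rangle>0$. Thus $b\notin V(\varphi)$.

Fix $\tau\in(0,1)$. For $b\in B$, round each coordinate $b_i$ toward zero to a multiple of $2^{-i}\tau$. This moves $b$ by at most $\tau$. Let $Z$ be the weak closure of the set of rounded vectors. Then $Z$ is weakly compact, each coordinate takes finitely many values on it, and

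$$Z\subset U\cap(B'+\tau U),\qquad B\subset Z+\tau U. \tag{10}$$

Fix also $\varphi_0$ with $\|\varphi_0\|\leq\tau$ and $\theta=N(\varphi_0)>0$. Thus $\theta\leq\tau$. Let $T_i$ be the projection onto the coordinates of index at least $i$.

Given $z\in Z$, we define $t_i\in[0,1]$ and $\varphi_i\in\ell_2$ successively for $i\geq1$. Let $\pi$ be the orthogonal projection onto $V(\varphi_{i-1})$, let $k$ be its rank, and put $d_i=z_i(e_i-\pi e_i)$. If

$$\|\pi T_i\|>2^{-k}\tau, \tag{11}$$

set $t_i=0$. Otherwise let $t_i$ be the largest $t\in[0,1]$ with $N(\varphi_{i-1}+td_i)\leq\theta$. In either case put $\varphi_i=\varphi_{i-1}+t_id_i$. By (8), $N(\varphi_i)=\theta$ for all $i$, and the sets $M(\varphi_i)$ increase.

We claim that $(\varphi_i)$ converges in norm. For $k\geq1$, the indices $i$ with $\dim V(\varphi_{i-1})=k$ form an interval $I_k$, possibly empty or infinite. The projection $\pi=\pi_k$ is constant on it. The series

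$$\sum_{i\in I_k}t_iz_i\,\pi_ke_i$$

converges, since $\pi_k$ is continuous. At the first $i\in I_k$ with $t_i\neq0$, inequality (11) fails. As $\|z\|\leq1$, every partial sum of this series therefore has norm at most $2^{-k}\tau$. Summing over $k$, we find that $\varphi_i$ converges to

$$\varphi=\varphi_0+u-r,\qquad\text{where } u=(t_iz_i)_{i\geq1},\quad \|r\|\leq\tau. \tag{12}$$

Now $N(\varphi)=\theta$, and $M(\varphi)$ contains every $M(\varphi_i)$. By (7), the spaces $V(\varphi_i)$ are eventually constant. For a fixed projection $\pi$ of finite rank, $\|\pi T_i\|\to0$. Hence (11) fails for all large $i$, and (9) shows that $t_i=1$ for all large $i$.

Let $p(z)$ be obtained from $z$ by replacing $z_i$ with $0$ whenever $t_i=1$. We have just seen that $p(z)$ has finite support. Since $\|\varphi\|\leq3$, relations (10) and (12) give

$$\|z-p(z)\|^2\leq\langle u,z\rangle\leq\langle\varphi,z\rangle+2\tau\leq\theta+3\tau+2\tau\leq6\tau. \tag{13}$$

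The $i$th coordinate of $p(z)$ depends only on $z_1,\dots,z_i$, and these are locally constant functions on $Z$ in the weak topology. Thus $p:Z\to U$ is weakly continuous, and $\Gamma=p(Z)$ is weakly compact. It is countable, because its members have finite support and each coordinate has finitely many possible values. By (10) and (13),

$$B\subset\Gamma+(\tau+\sqrt{6\tau})U.$$

If $B$ is closed, convex and solid, then $Z\subset B$ and $\Gamma\subset B$. This proves (i).

(ii) *Condition* (b) *implies* (a). *If $B$ is closed, convex and solid, and the sets $\Gamma$ can be chosen inside $B$, then* (c) *holds.*

Put $h(f)=\sup_{b\in B}\langle f,b\rangle$. For the first assertion, we adjoin the countable compact set $\{0\}\cup\{\pm2^{-i}e_i:i\geq1\}$ to $B$. This preserves (b) and makes $h(f)>0$ for $f\neq0$. For the second assertion we leave $B$ unchanged.

Choose countable weakly compact sets $\Gamma_n$ with $B\subset\Gamma_n+4^{-n}U$, taking them inside $B$ for the second assertion. After intersecting $\Gamma_n$ with $\overline{\operatorname{conv}}\,B+4^{-n}U$, we have

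$$\Bigl|\max_{c\in\Gamma_n}\langle f,c\rangle-h(f)\Bigr|\leq4^{-n}\|f\|. \tag{14}$$

Enumerate $\Gamma_n$ as $c_{n1},c_{n2},\dots$. Fix $\varepsilon>0$, and put

$$s_{nj}=\bigl(1+\varepsilon2^{-n}(1+2^{-j})\bigr)c_{nj}.$$

Let $B'$ be the closed convex hull of these points. It is bounded, and its support function is $N(f)=\sup_{n,j}\langle f,s_{nj}\rangle$.

If $h(f)=0$, then $f$ vanishes on $B'$ in both of our cases. If $h(f)>0$, then for large $n$,

$$N(f)\geq(1+\varepsilon2^{-n})\bigl(h(f)-4^{-n}\|f\|\bigr)>h(f). \tag{15}$$

In particular $B\subset B'$.

Let $h(f)>0$. We claim that $\langle f,s_{nj}\rangle$ cannot tend to $N(f)$ along a sequence of distinct pairs $(n,j)$. If $n$ were unbounded along such a sequence, (14) would give $N(f)\leq h(f)$, contrary to (15). Passing to a subsequence, we could therefore assume that $n$ is fixed, that $j\to\infty$, and that $c_{nj}$ converges weakly to some $c_{nm}\in\Gamma_n$. But then

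$$0<N(f)=(1+\varepsilon2^{-n})\langle f,c_{nm}\rangle<\langle f,s_{nm}\rangle,$$

which is impossible. This proves the claim.

A supporting form of $K(B')$ is $(z,t)\mapsto\langle f,z\rangle-rt$ with $r\geq N(f)$. If $r>N(f)$, it satisfies (4) for $S=\{(s_{nj},1)\}$. If $r=N(f)$, then $h(f)>0$, since the form does not vanish on the cone, and (4) follows from the claim. By Theorem 5, applied in the weak topology, $K(B')$ is exact.

Under the hypotheses of the second assertion we also have $B'\subset(1+\varepsilon)B$. This proves (ii), and with it the theorem.

*Remark 4.* For $1\leq p\leq2$, let $B_p=\{b\in\ell_2:\sum|b_i|^p\leq1\}$. None of these sets is compact in norm.

If $p<2$, the points of $B_p$ whose coordinates are multiples of $\delta$ form a countable weakly compact set. Rounding toward zero moves a point of $B_p$ by at most $\delta^{1-p/2}$. Hence $B_p$ satisfies (c).

On the other hand, $B_2=U$ does not even satisfy (a). If it did, with $N$ the support function of $B'$, the set $\{f:N(f)\leq1,\ N(-f)\leq1\}$ would be weakly compact, symmetric, convex and infinite-dimensional. By Theorem 2(a), all its finite-dimensional sections would be polytopes, contrary to (II). Thus Theorems 6 and 7 become false when compactness and local compactness are understood in the weak topology. We do not know whether (b) implies (c) for every closed, bounded, symmetric convex set.
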